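\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[table]{xcolor}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\BDP}{\mathrm{BDP}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\w}{\bar w}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{Optimal Buffer Sizes for Fair Congestion Control\\ under High Flow Churn in the Window Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rules for sizing router buffers are usually derived one congestion control algorithm at a time, so they do not say how small a buffer could be with a better algorithm. We answer this question for a drop-tail link with high flow churn, in the window model with a common round-trip time (RTT). Flows arrive as a Poisson process and leave without warning after geometric lifetimes of mean $S$ RTTs. On average $n$ are present, where $1\ll S\ll n$, and none may exceed a constant multiple of its fair share. The goal is a loss rate of at most $p\ll 1/\sqrt{nS}$ and an idle fraction of at most $\varepsilon\le p$. Omitting a logarithmic factor, which we determine, we prove that \emph{every} loss-based algorithm needs a buffer of order
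\[
\min\left\{\frac{\BDP}{\sqrt n},\ \frac{\BDP}{(nS)^{3/4}\sqrt p}\right\},
\]
where $\BDP$ is the bandwidth-delay product. Even with perfect feedback, a buffer of order $\BDP/\sqrt{nS}$ is needed, which rules out a $\BDP/n$ rule on these links. If senders measure the queue with error $J$, the requirement is $\BDP/\sqrt{nS}$ plus the smaller of $J$ and the loss-based bound. Simple decentralized algorithms, which are told the link and traffic parameters, match all of these bounds up to constant factors when drops are shared in proportion to windows. The main tool is an anti-concentration bound for the overshoot of a Poisson process across an arbitrary moving boundary.
\end{abstract}

\section{Introduction}

A router buffer absorbs the mismatch between what senders put into the network and what a link can carry. With too little of it, the link alternates between dropping packets and sitting idle. With too much, packets are delayed and memory is wasted. The classical sizing rules come from the behavior of TCP Reno: one flow needs a buffer of one $\BDP$~\cite{VS}, and $n$ desynchronized long-lived flows need $\BDP/\sqrt n$~\cite{AKM}.

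Spang, Arslan and McKeown~\cite{SAM} extended these rules to newer algorithms. They also observed that a sufficiently desynchronized algorithm would need only $O(\BDP/n)$, and they closed with the expectation that future algorithms will manage with very small buffers. This raises a question which cannot be settled by studying algorithms one at a time: \emph{how much buffer does the best possible algorithm need?}

We answer it in their window model, for links on which many flows start and finish during every RTT. Arrivals are Poisson, lifetimes are geometric with mean $S$ RTTs, and departures are not announced. On average $n$ flows are present, and each window is at most a constant times $\BDP/n$. We ask for a loss rate of at most $p$ and a utilization of at least $1-\varepsilon$, where $\varepsilon\le p$. Let $\ell=\ln\bigl(1/(\varepsilon\sqrt{nS})\bigr)\ge1$. Our results apply when $S\gg1$, $n\gg S\ell$ and $p\ll1/(\ell\sqrt{nS})$, and they cover two cases.

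\medskip
\noindent\textbf{Case 1: When senders react only to loss.} The optimal buffer is of order
\[
\sqrt\ell\cdot\min\left\{\frac{\BDP}{\sqrt n},\ \frac{\BDP}{(nS)^{3/4}\sqrt p}\right\}.
\]
When loss must be rare, no algorithm improves on the square root of $n$ rule. When more loss is allowed, it gives way to an $n^{3/4}$ rule.

\medskip
\noindent\textbf{Case 2: When senders also measure the queue.} With exact measurements, the optimal buffer is of order $\sqrt\ell\cdot\BDP/\sqrt{nS}$, and no richer feedback about the past does better. Measurement errors of $J$ packets add order $J$ to the buffer, until it reaches the size in Case~1.

\medskip
The lower bounds hold however the router divides its drops among flows. The matching algorithms are decentralized, but they are told the link and traffic parameters. They match up to constants when drops are shared in proportion to windows. With randomly placed drops they match up to a factor $O(\ell^{1/4})$, provided windows are not too small.

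The reason for the exponent $3/4$ is as follows. Churn moves the aggregate window by about $\sigma=\BDP/\sqrt{nS}$ packets per RTT. A loss-based algorithm can locate the top of the buffer only by overflowing it. We show that this cannot be done gently: finding the top costs about $\sigma$ packets. The loss budget therefore pays for one overflow every $x=\sigma/(p\cdot\BDP)$ RTTs. In between, the aggregate window wanders by $\sigma\sqrt x$, and the buffer has to cover this distance. The wandering levels off after $S$ RTTs, at $\sigma\sqrt S=\BDP/\sqrt n$.

In Section~\ref{sec:prelim} we describe the model, and in Section~\ref{sec:main} we state the sizing rule. Section~\ref{sec:lower} gives the lower bounds and Section~\ref{sec:upper} gives the algorithms. We make recommendations in Section~\ref{sec:rec}, review earlier work in Section~\ref{sec:related}, and list open questions in Section~\ref{sec:conclusion}. The longer proofs are in the appendices.

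\medskip
\noindent\textbf{Contributions:} In the setting above, we give:
\begin{enumerate}
\item Lower bounds on buffer size for all fair algorithms, including randomized and centrally coordinated ones with unlimited memory. No assumption about synchronization is needed.
\item Matching algorithms, which determine the tradeoff among buffer size, loss, utilization and measurement error up to constants under proportional drops.
\item An overshoot lemma which holds uniformly over all deterministic boundaries and time horizons.
\end{enumerate}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|p{0.45\textwidth}|l|}
\hline
\textbf{Buffer size} & \textbf{Algorithms and assumptions} & \textbf{Citation}\\ \hline
$\BDP$ & One long-lived Reno flow & \cite{VS}\\
$O(\BDP/\sqrt n)$ & Long-lived, almost fair flows running desynchronized Reno, or BBR while probing bandwidth & \cite{AKM,SAM}\\
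$O(\BDP/n)$ & Long-lived, almost fair flows, if only $O(1)$ extra flows react to each loss & \cite{SAM}\\ \hline
\rowcolor{gray!20}
$\Theta\bigl(\sqrt\ell\,\BDP/\sqrt n\bigr)$ & Best loss-based algorithm, $p\le n^{-1/2}S^{-3/2}$ & Theorem~\ref{thm:main}\\
\rowcolor{gray!20}
$\Theta\bigl(\sqrt{\ell/p}\;\BDP/(nS)^{3/4}\bigr)$ & Best loss-based algorithm, $p\ge n^{-1/2}S^{-3/2}$ & Theorem~\ref{thm:main}\\
\rowcolor{gray!20}
$\Theta\bigl(\sqrt\ell\,\BDP/\sqrt{nS}\bigr)$ & Best algorithm with exact queue measurements & Theorem~\ref{thm:main}\\ \hline
\end{tabular}
\caption{Buffer sizing rules. The shaded rows are new. They use the model of Section~\ref{sec:prelim}, with Assumption~\ref{assm:regime} and proportional drops.}
\end{table}

\section{Technical Preliminaries}
\label{sec:prelim}

\subsection{The link and the flows}

Time is divided into rounds $t=0,1,2,\dots$ of one RTT each. Flow $i$ has a real-valued window $w_i(t)\ge0$, and $W(t)$ is the sum of the windows of the flows present. The buffer size is $B$, and $K=\BDP+B$. We write $z^+=\max\{z,0\}$.

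\begin{assumption}[Link]
\label{assm:link}
In round $t$, the queue length, the number of lost packets and the idle capacity are
\[
Q(t)=\min\{(W(t)-\BDP)^+,B\},\qquad L(t)=(W(t)-K)^+,\qquad I(t)=(\BDP-W(t))^+.
\]
\end{assumption}

The queue length and the utilization $1-I(t)/\BDP$ are those of~\cite{SAM}. As in~\cite{ZMSS}, the amount lost is whatever does not fit.

Flow $i$ loses $L_i(t)\in[0,w_i(t)]$ packets, where $\sum_iL_i(t)=L(t)$. This division cannot depend on the future. Drops are \emph{proportional} if $L_i=Lw_i/W$, as in fluid models. They are \emph{random} if, given the history and the current windows, $L_i$ has mean $Lw_i/W$ and variance at most its mean. Discarding a uniformly random set of packets has these properties, and may leave most flows unaware of the overflow.

\begin{assumption}[Churn]
\label{assm:churn}
Round $0$ has a Poisson number of flows with mean $n$. Between consecutive rounds, each flow leaves with probability $q=1/S$, and then a Poisson number of flows with mean $\nu=n/S$ arrives. These events are independent of one another and of the past.
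\end{assumption}

The number $N(t)$ of flows present is therefore Poisson with mean $n$ in every round.

\subsection{Algorithms and their targets}

Let $\w=\BDP/n$ be the fair share, and fix a constant $\Delta>1$.

\begin{definition}
An algorithm is \emph{fair} if $w_i(t)\le\Delta\w$ for all $i$ and $t$.
\end{definition}

This is the upper half of the $\Delta$-almost fairness of~\cite{SAM}. We omit the lower half, so that our lower bounds allow slow start and pauses. If $\Delta$ is close to $1$ and the link is almost full, the cap alone forces most flows to be near their fair share most of the time.

\begin{definition}
In an \emph{end-to-end algorithm with jitter $J\in[0,\infty]$}, flow $i$ learns two things after round $t$: its own loss $L_i(t)$, and a measurement $\hat Q_i(t)\in[Q(t),Q(t)+J]$. An adversary who knows the past chooses the measurements. Each flow picks its windows using its own feedback, a clock, random bits which may be shared, and the parameters of the problem.
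\end{definition}

\begin{definition}
An algorithm \emph{meets the target $(p,\varepsilon)$} if, against every adversary,
\[
\limsup_{m\to\infty}\frac1m\sum_{t=1}^m\E L(t)\le p\cdot\BDP
\quad\text{and}\quad
\limsup_{m\to\infty}\frac1m\sum_{t=1}^m\E I(t)\le\varepsilon\cdot\BDP.
\]
\end{definition}

Three quantities appear throughout:
\begin{equation}
\sigma=\w\sqrt\nu=\frac{\BDP}{\sqrt{nS}},\qquad
x=\frac{\sigma}{p\cdot\BDP},\qquad
\ell=\ln\frac{\sigma}{\varepsilon\cdot\BDP}.
\label{eq:scales}
\end{equation}
In these terms, the target allows an average loss of $\sigma/x$ and an average idle capacity of $\sigma e^{-\ell}$ per round.

\begin{assumption}[High churn, low loss]
\label{assm:regime}
We have $0<\varepsilon\le p$ and $\ell\ge1$. For a sufficiently large constant $A$ depending only on $\Delta$,
\[
S\ge A,\qquad \nu\ge A\ell,\qquad x\ge A\ell.
\]
\end{assumption}

It follows that $e^\ell\ge x\ge A$, so $\ell$ is large as well. Constants hidden by $O$, $\Omega$ and $\Theta$ depend only on $\Delta$.

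\subsection{Settings our results do not cover}

We assume one drop-tail bottleneck and a common RTT, and we ignore bursts within a round. Lifetimes do not depend on throughput, which describes streaming sessions better than file transfers. Many flows must finish in each RTT, so the bounds say nothing about a fixed set of long-lived flows, and they do not conflict with the theorems of~\cite{SAM}. Finally, the constants in our proofs are very large and we report no experiments. The results are scaling laws and do not certify a numerical buffer size.

\section{Sizing buffers for the best algorithm}
\label{sec:main}

Let $B^*$ be the infimum of the buffer sizes for which some fair end-to-end algorithm with jitter $J$ meets the target $(p,\varepsilon)$.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{assm:link}--\ref{assm:regime}, with proportional drops,
\[
B^*=\Theta\left(\frac{\sqrt\ell\,\BDP}{\sqrt{nS}}+\min\left\{J,\ \frac{\sqrt\ell\,\BDP}{(nS)^{3/4}\sqrt p},\ \frac{\sqrt\ell\,\BDP}{\sqrt n}\right\}\right).
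\]
The lower bound holds for any division of the drops. With random drops and $\w\ge32\sqrt x\,\ell^{1/4}$, the upper bound holds with an extra factor $\ell^{1/4}$.
\end{theorem}

\begin{proof}
We use Theorems~\ref{thm:lower} and~\ref{thm:upper} below. Let $B_{\rm loss}=\sigma\sqrt{\ell\min\{x,S\}}$. By~\eqref{eq:scales}, the claim is that $B^*=\Theta(\sigma\sqrt\ell+\min\{J,B_{\rm loss}\})$.

Theorem~\ref{thm:lower}(a) gives $B=\Omega(\sigma\sqrt\ell)$. If $B\le J$, the adversary can report $\hat Q_i(t)=B$ in every round. The algorithm is then loss-based, and Theorem~\ref{thm:lower}(b) gives $B=\Omega(B_{\rm loss})$. This proves the lower bound. For the upper bound, use Theorem~\ref{thm:upper}(c) if $J\le B_{\rm loss}$. Otherwise ignore the measurements and use Theorem~\ref{thm:upper}(a) or (b).
\end{proof}

The first term in Theorem~\ref{thm:main} equals $\sqrt{\nu\ell}\cdot\BDP/n$. As the number $\nu$ of departures per RTT grows, no amount of desynchronization yields a $\BDP/n$ rule.

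The term with exponent $3/4$ equals $\sqrt{\nu x\ell}\cdot\BDP/n$. Here $\nu x$ is the number of flows which finish between two overflows. In this range, halving the buffer costs roughly four times as much loss. Utilization is much cheaper, since $\varepsilon$ enters only through $\sqrt\ell$.

The last term is the square root of $n$ rule. In~\cite{AKM} it comes from adding independent Reno sawteeth. Here it comes from the variation in the number of flows, which loss-based senders cannot afford to track once $p\le n^{-1/2}S^{-3/2}$.

\section{Lower bounds for all fair algorithms}
\label{sec:lower}

\subsection{What an algorithm can know}

We prove the lower bounds for algorithms which know much more than end-to-end senders do. Let $\mathcal F_s$ be the $\sigma$-field generated by the algorithm's random bits, everything that has happened through round $s$, and all arrivals, including future ones. Departures after round $s$ are independent of $\mathcal F_s$.

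\begin{definition}
An algorithm is \emph{$\tau$-blind} if for every $s$ there are $\mathcal F_s$-measurable \emph{plans} $v_i(t)$, for $s<t\le s+\tau$, with the following property. If there is no loss in rounds $s+1,\dots,t-1$, then $w_i(t)=v_i(t)$ for each flow $i$ present in round $t$. An algorithm is \emph{causal} if it is $1$-blind, and \emph{loss-based} if it is $\tau$-blind for all $\tau$.
\end{definition}

Causality only says that windows are chosen without knowing which flows are about to leave. It permits arbitrary feedback from the router. An algorithm which learns about other flows' departures only through drops is loss-based: its plans are found by running it forward with the feedback ``no loss.'' This remains true if the entire history is broadcast after every overflow. For a fair algorithm we may take all plans to lie in $[0,\Delta\w]$.

\begin{theorem}
\label{thm:lower}
Under Assumptions~\ref{assm:link}--\ref{assm:regime}, suppose a fair algorithm meets the target $(p,\varepsilon)$, with drops divided in any way.
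\begin{enumerate}
\item[(a)] If it is causal, then $B=\Omega(\sigma\sqrt\ell)$.
\item[(b)] If it is loss-based, then $B=\Omega\bigl(\sigma\sqrt{\ell\min\{x,S\}}\bigr)$.
\end{enumerate}
\end{theorem}

\subsection{A buffer cannot be overflowed gently}

An algorithm would like to find the top of the buffer while losing only a few packets. It might approach very slowly, or make many probes which each have a tiny chance of overflowing. The next lemma rules out all such schedules. In our application $D(t)$ counts departures, and an overflow occurs when too few flows have left.

\begin{lemma}
\label{lem:overshoot}
There is an absolute constant $A_0\ge1$ with the following property. Let $D$ be a Poisson process of rate $\lambda\ge16$, let $b_1,b_2,\dots$ be any integers, and let $T$ be the first integer $t\ge1$ with $D(t)\le b_t$. Then for every integer $r\ge0$,
\[
\P\bigl(T<\infty,\ b_T-D(T)=r\bigr)\le\frac{A_0}{\sqrt\lambda}.
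\]
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:overshoot}.
\end{proof}

\subsection{Every block of rounds risks loss or idleness}

Consider a block of $\tau$ rounds. If the plans are likely to cause an overflow, Lemma~\ref{lem:overshoot} says that it will be expensive. If they are not, a few extra departures can empty the buffer without anyone noticing.

\begin{lemma}
\label{lem:block}
There is an absolute constant $c_1>0$ such that the following holds when $\nu$ is large enough in terms of $\Delta$. Suppose $B+\sigma\le\BDP/8$, and consider a fair $\tau$-blind algorithm with $1\le\tau\le S/(16\Delta)$. For every $s$ there are $\alpha_s,\beta_s\ge0$ with $\alpha_s+\beta_s\ge1/2$ such that
\[
\sum_{t=s+1}^{s+\tau}\E L(t)\ge\alpha_s\,c_1\sigma,\qquad
\sum_{t=s+1}^{s+\tau}\E I(t)\ge\beta_s\,\frac{\tau\sigma}{32}\exp\left(-\frac{512(B+\sigma)^2}{\sigma^2\tau}\right).
\]
\end{lemma}
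\begin{proof}
This is proved in Appendix~\ref{app:block}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\tau_0=\lfloor\min\{c_1x/4,\ S/(16\Delta)\}\rfloor$. For large $A$, we have $\tau_0\ge1$ and $\tau_0=\Theta(\min\{x,S\})$. Take $\tau=1$ for part (a) and $\tau=\tau_0$ for part (b). We will show that
\begin{equation}
B+\sigma\ge\sigma\sqrt{\tau\ell}/32.
\label{eq:goal}
\end{equation}
Since $\ell$ is large, this gives $B\ge\sigma\sqrt{\tau\ell}/64$, as required.

If $B+\sigma>\BDP/8$, then~\eqref{eq:goal} holds because $\sigma\sqrt{\tau\ell}\le\BDP\sqrt{\ell/n}\le\BDP$. Otherwise, apply Lemma~\ref{lem:block} to $s=0,\tau,2\tau,\dots$. The loss target allows $\tau\sigma/x\le c_1\sigma/4$ lost packets per block. So the averages of the $\alpha_s$ have limit superior at most $1/4$, and the averages of the $\beta_s$ have limit inferior at least $1/4$. The utilization target now implies
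\[
\sigma e^{-\ell}\ge\frac{\sigma}{128}\exp\left(-\frac{512(B+\sigma)^2}{\sigma^2\tau}\right).
\]
Taking logarithms and using $\ell\ge2\ln128$ gives~\eqref{eq:goal}.
\end{proof}

\section{Algorithms which meet the bounds}
\label{sec:upper}

\begin{theorem}
\label{thm:upper}
Under Assumptions~\ref{assm:link}--\ref{assm:regime}, a fair end-to-end algorithm meets the target $(p,\varepsilon)$ in each of the following settings.
\begin{enumerate}
\item[(a)] With proportional drops and no queue measurements, for some $B=O\bigl(\sigma\sqrt{\ell\min\{x,S\}}\bigr)$.
\item[(b)] With random drops, no queue measurements and $\w\ge32\sqrt x\,\ell^{1/4}$, for some $B=O\bigl(\sigma\sqrt{\ell\min\{x\sqrt\ell,S\}}\bigr)$.
\item[(c)] With any division of the drops and jitter $J\le\sigma\sqrt{S\ell}$, for $B=J+128\sigma\sqrt\ell$.
\end{enumerate}
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{app:upper}, using the two lemmas below.
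\end{proof}

\subsection{How churn keeps the link full}

Our algorithms never increase a window. Flows which have backed off are gradually replaced by new ones, and this is enough to push the aggregate window up.

\begin{definition}
A \emph{back-off algorithm with drift $d>0$} starts every flow with the window $a=(K+dS)/n$. After round $t$, flow $i$ picks its next window $u_i(t)\in[0,\,w_i(t)-L_i(t)]$. We require $a\le\min\{\Delta,2\}\,\w$, so the algorithm is fair.
\end{definition}

For part (a) of Theorem~\ref{thm:upper}, a flow which sees loss makes a small multiplicative decrease. For part (b), it subtracts a fixed amount per lost packet. For part (c), it scales down whenever the measured queue exceeds a threshold. When the loss budget is too small for loss feedback to help, flows simply keep a constant window.

Let $U(t)=\sum_iu_i(t)$, and note that $U(t)\le\min\{W(t),K\}$. We write $\E_t$ for expectation given everything through round $t$, including the $u_i(t)$ but no future arrivals.

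\begin{lemma}
\label{lem:step}
For a back-off algorithm,
\begin{equation}
W(t+1)=U(t)+q\bigl(K-U(t)\bigr)+d+Z(t+1),
\label{eq:step}
\end{equation}
where $Z=Z(t+1)$ satisfies $\E_tZ=0$, $\E_tZ^2\le8\sigma^2$, $\E_te^{Z/\sigma}\ge e^{1/2}$, and
\begin{equation}
\E_te^{\theta Z}\le e^{8\sigma^2\theta^2}\qquad\text{for }|\theta|\le\sqrt\nu/(2\sigma).
\label{eq:mgf}
\end{equation}
\end{lemma}
\begin{proof}
Let $P$ be the number of arrivals, and let $\xi_i$ indicate that flow $i$ leaves. Since $\nu a=qK+d$, equation~\eqref{eq:step} holds with
\[
Z=a(P-\nu)-\sum_iu_i(\xi_i-q).
\]
The terms are independent and centered. Since $u_i\le a$ and $U\le K\le na$,
\[
\nu a^2+q\sum_iu_i^2\le2\nu a^2\le8\sigma^2,
\]
which bounds the variance. A centered Poisson or Bernoulli variable with parameter $m$ has log moment generating function at most $m(e^z-1-z)$, and this is at most $mz^2$ for $|z|\le1$. As $|\theta|a\le1$, we obtain~\eqref{eq:mgf}. Finally, Jensen's inequality for the Bernoulli terms gives
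\[
\ln\E_te^{Z/\sigma}\ge\nu\bigl(e^{a/\sigma}-1-a/\sigma\bigr)\ge\frac{\nu a^2}{2\sigma^2}\ge\frac12.\qedhere
\]
\end{proof}

The link stays full as long as back-offs rarely take the aggregate window far below some level $H$.

\begin{lemma}
\label{lem:idle}
Consider a back-off algorithm with $\theta=d/(16\sigma^2)\le\sqrt\nu/(2\sigma)$. Suppose there are constants $H,\Gamma$ and random variables $X(t)$ such that $U(t)\ge\min\{W(t),H-X(t)\}$ and $\E e^{\theta X(t)}\le\Gamma$ for all $t\ge1$. Then
\[
\limsup_{t\to\infty}\E I(t)\le512\,\Gamma\,\frac{\sigma^4}{d^3}\,e^{-\theta(H-\BDP)}.
\]
\end{lemma}
\begin{proof}
Let $m_t=\E e^{\theta(H-W(t))}$, which is finite since $W(t)\ge0$. By~\eqref{eq:step}, $W(t+1)\ge U(t)+d+Z(t+1)$. Therefore
\[
m_{t+1}\le e^{-\theta d+8\sigma^2\theta^2}\,\E e^{\theta(H-U(t))}\le e^{-\theta d/2}(m_t+\Gamma).
\]
It follows that $\limsup_t m_t\le\Gamma/(e^{\theta d/2}-1)\le2\Gamma/(\theta d)$. The claim follows from $I(t)\le\theta^{-1}e^{\theta(\BDP-W(t))}$ and $2/(\theta^2d)=512\sigma^4/d^3$.
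\end{proof}

\subsection{Loss and utilization with no buffer}

It is shown in~\cite{SAM} that desynchronized, almost fair Reno flows leave at most an $O(1/\sqrt n)$ fraction of a bufferless link idle. Our lemmas give the best that any fair algorithm can do on such a link under churn.

\begin{corollary}
Under Assumptions~\ref{assm:link} and~\ref{assm:churn}, let $B=0$, and let $S$ and $\nu$ be large enough in terms of $\Delta$. The infimum of the $p$ for which some fair causal algorithm meets the target $(p,p)$ is $\Theta(1/\sqrt{nS})$.
\end{corollary}
\begin{proof}
Take $d=\sigma$ and $u_i=w_i-L_i$, so that $a=(1+\nu^{-1/2})\w$ and $U=\min\{W,\BDP\}$. Lemma~\ref{lem:idle} with $H=\BDP$ and $X=0$ bounds the idle capacity by $512\sigma$. Lemma~\ref{lem:step} bounds the loss by $\E(d+Z)^+\le4\sigma$.

Conversely, choose a constant $x_0\ge e$ with $x_0\ge A\ln x_0$, and let $p=\varepsilon=1/(x_0\sqrt{nS})$. Assumption~\ref{assm:regime} holds once $S\ge A$ and $\nu\ge A\ln x_0$. By Theorem~\ref{thm:lower}(a), this target cannot be met with $B=0$.
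\end{proof}

\section{Recommendations}
\label{sec:rec}

\subsection{For operators}

Buffer sizing experiments should record how quickly flows finish, as well as how many there are. To illustrate the scaling, take $n=10^4$ and $S=100$, and ignore constants and the factor $\sqrt\ell$. Loss-based senders need $1\%$ of a $\BDP$ at a loss rate of $10^{-5}$, and about $0.3\%$ at a loss rate of $10^{-4}$. Senders with exact queue measurements need $0.1\%$. A $\BDP/n$ rule would have suggested $0.01\%$.

\subsection{For algorithm designers}

In our model, a better response to drop-tail losses cannot take the buffer below the bound of Theorem~\ref{thm:lower}(b). Going further takes a signal which arrives before the buffer overflows. Such a signal is worth at most a factor of order $\sqrt{\min\{x,S\}}$, and accurate delay measurements already achieve this. They stop helping when their error is as large as the loss-based buffer. To get below Theorem~\ref{thm:lower}(a), a design must leave the model, for instance by having applications give notice before they stop sending.

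\section{Related Work}
\label{sec:related}

Most buffer sizing results concern particular protocols. In addition to~\cite{VS,AKM,SAM}, these include rules which account for the loss rate~\cite{DJD}, stability analyses of TCP with different buffer sizes~\cite{RW}, and very small buffers for paced traffic at reduced utilization~\cite{EGGMR}. Lakshmikantha et al.\ studied arrivals and departures for TCP~\cite{LSB} and RCP~\cite{LSDMB}. Zailer and Keslassy~\cite{ZK} recently showed how to remove the queue at a bottleneck by timing packets, once feasible rates have been fixed. Our bounds concern the cost of keeping rates feasible as flows come and go.

The closest lower bound we know is due to Goyal, Alizadeh and Anderson~\cite{GAA}. They bound the tradeoff between delay and utilization for every causal algorithm on a link with randomly varying capacity. Their buffer is infinite, and the sender is told the state of the link in every RTT. Theorem~\ref{thm:lower}(a) rests on the same idea of one RTT of uncertainty, with departures as its source. That churn limits end-to-end control was also argued in~\cite{BFC}. We know of no earlier counterpart to Theorem~\ref{thm:lower}(b), where observations are paid for in lost packets, or to the resulting $n^{3/4}$ rule.

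Treating congestion control as a costly search for the available bandwidth goes back to Karp et al.~\cite{KKPS}, who consider one sender and a fixed or adversarial bandwidth. Agarwal et al.~\cite{AARMS} prove a tradeoff between loss and convergence time on paths with jitter and shallow buffers. The idea that jitter can hide a queue, which we use in Theorem~\ref{thm:main}, comes from Arun, Alizadeh and Balakrishnan~\cite{AAB}.

Our algorithms borrow multiplicative decrease from Chiu and Jain~\cite{CJ}, and the subtraction of lost packets from Mathis~\cite{Mathis}. Lemma~\ref{lem:idle} is an exponential drift argument in the style of Hajek~\cite{Hajek}. Adding extra Poisson points and changing measure, as in Appendix~\ref{app:block}, is also standard. Lorden~\cite{Lorden} bounds overshoots from above, and Denisov, Sakhanenko and Wachtel~\cite{DSW} study first-passage times over moving boundaries. We need to show that overshoots are rarely small, uniformly over boundaries, and have not seen Lemma~\ref{lem:overshoot} elsewhere.

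\section{Conclusion}
\label{sec:conclusion}

On a link with high churn and a small loss budget, the buffer must cover what senders do not know about one another. In the window model with fair flows and proportional drops, we have determined this amount up to constants.

Several questions remain. Our algorithms start each flow at a window computed accurately from $\BDP$, $n$ and $S$. We do not know whether algorithms which must learn these values can match the lower bounds. We have not closed the gap of $\ell^{1/4}$ for random drops. It would also be valuable to handle links with few departures per RTT, lifetimes which depend on throughput, and unequal RTTs.

\appendix

\section{Proof of Lemma~\ref{lem:overshoot}}
\label{app:overshoot}

We look back from the crossing over intervals of length $1,2,4,\dots$, until we find one in which the number of points is not unusually small. Over that interval, a given overshoot is much less likely than crossing at all.

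For $j\ge1$, let $h(j)=\lambda j-\sqrt\lambda\,j^{3/4}$, and let $Y_j$ be Poisson with mean $\lambda j$. We first prove three estimates for integers $y$:
\begin{align}
\P(Y_j=y)&\le\frac{16}{\sqrt\lambda}\,\P(Y_j\le y)&&\text{if }y\ge h(j),\label{eq:a}\\
\P(Y_j=y)&\le\frac{2}{\sqrt\lambda}\,e^{-\sqrt j/8}&&\text{if }y<h(j),\label{eq:b}\\
\P\bigl(\mathrm{Bin}(y,\tfrac12)<h(j/2)\bigr)&\le e^{-\sqrt j/60}&&\text{if }y\ge h(j)\text{ and $j$ is even.}\label{eq:c}
\end{align}

For~\eqref{eq:a}, let $i$ be an integer with $0\le i\le\sqrt\lambda$. Since $y-\sqrt\lambda\ge\lambda j(1-2/\sqrt\lambda)>0$,
\[
\frac{\P(Y_j=y-i)}{\P(Y_j=y)}=\prod_{m=0}^{i-1}\frac{y-m}{\lambda j}\ge\left(1-\frac2{\sqrt\lambda}\right)^{\sqrt\lambda}\ge\frac1{16}.
\]
Now sum over these $i$, of which there are at least $\sqrt\lambda$.

For~\eqref{eq:b}, let $z=\sqrt\lambda\,j^{3/4}/2$. The interval $[y,\lambda j-z]$ contains at least $z$ integers, and the Poisson probabilities are nondecreasing on it. By the Chernoff bound,
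\[
z\,\P(Y_j=y)\le\P(Y_j\le\lambda j-z)\le e^{-z^2/(2\lambda j)}=e^{-\sqrt j/8}.
\]

For~\eqref{eq:c}, by monotonicity we may take $y=\lceil h(j)\rceil\le\lambda j$. Then $y/2-h(j/2)\ge\kappa\sqrt\lambda\,j^{3/4}$, where $\kappa=2^{-3/4}-1/2$. Hoeffding's inequality bounds the probability by $e^{-2\kappa^2\sqrt j}$, and $2\kappa^2>1/60$.

Now fix $t$, and let $E_t=\{T=t,\ D(t)=b_t-r\}$. A \emph{scale} is a power of two $j$ with $1\le j\le t$. Take $Y_j=D(t)-D(t-j)$, and call $j$ \emph{thin} if $Y_j<h(j)$. On $E_t$ we have $T>t-j$ and $Y_j=y_j$, where
\[
y_j=b_t-r-D(t-j).
\]
Both $y_j$ and the event $\{T>t-j\}$ are determined by the process up to time $t-j$, and $Y_j$ is independent of them.

Suppose first that $E_t$ occurs and $j$ is the smallest scale which is not thin. Then $y_j\ge h(j)$, and either $j=1$ or $j/2$ is thin. Given the process up to time $t-j$ and the event $Y_j=y_j$, the count $Y_{j/2}$ is $\mathrm{Bin}(y_j,1/2)$. By~\eqref{eq:a} and~\eqref{eq:c}, this case has probability at most
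\[
2e^{-\sqrt j/60}\cdot\frac{16}{\sqrt\lambda}\,\P(T>t-j,\ Y_j\le y_j)
\le\frac{32}{\sqrt\lambda}\,e^{-\sqrt j/60}\,\P(t-j<T\le t).
\]
The factor $2$ covers $j=1$. The last step holds because $Y_j\le y_j$ implies $D(t)\le b_t$. For fixed $j$, the probabilities $\P(t-j<T\le t)$ sum over $t$ to at most $j$.

Suppose instead that $E_t$ occurs and all scales are thin. Let $j$ be the largest scale, so that $j\le t<2j$. Then $Y_j=y_j<h(j)$, which by~\eqref{eq:b} has probability at most $2e^{-\sqrt j/8}/\sqrt\lambda$. Each $j$ is the largest scale for exactly $j$ values of $t$.

Adding the two cases,
\[
\sum_{t\ge1}\P(E_t)\le\frac{34}{\sqrt\lambda}\sum_{j\in\{1,2,4,\dots\}}j\,e^{-\sqrt j/60}.
\]
The series converges, which proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:block}}
\label{app:block}

We will twice use the following form of Chebyshev's inequality. Let $G=\sum_iv_i\xi_i$, where $0\le v_i\le\Delta\w$ and the $\xi_i$ are indicator variables with nonpositive covariances. Then $\operatorname{Var}G\le\Delta\w\,\E G$, so
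\begin{equation}
\P(G<\E G/2)\le4\Delta\w/\E G.
\label{eq:cheb}
\end{equation}

\medskip
\noindent\textbf{Setup:} Call the block \emph{good} if $N(s)\le4n$ and at most $n/(4\Delta)$ flows arrive during it. The expected number of arrivals is $\nu\tau\le n/(16\Delta)$. By Markov's inequality, the block is good with probability at least $1/2$.

Condition on $\mathcal F_s$ and on the departure times of the flows which arrive during the block, and suppose that the block is good. All probabilities in the two cases below are conditional. Shift time so that $s=0$. The plans $v_i(t)$ are now fixed numbers. So is the total plan $v_0(t)$ of the newly arrived flows present in round $t$, and $v_0(t)\le\BDP/4$.

Add dummy flows with zero plans to the flows of round $0$, so that there are exactly $M=\lfloor4n\rfloor$ \emph{old} flows, numbered $1,\dots,M$. Let $\gamma=-\ln(1-q)\in[q,2q]$ and $\lambda=M\gamma\ge3\nu$. Take a Poisson process $D$ of rate $\lambda$, and label its successive points with independent uniform marks $i_1,i_2,\ldots\in\{1,\dots,M\}$. Declare old flow $i$ present in round $t$ if no point in $(0,t]$ has mark $i$. This gives the old flows independent geometric lifetimes with the correct mean. Define
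\[
f_t(m)=v_0(t)+\sum_{\substack{1\le i\le M\\ i\notin\{i_1,\dots,i_m\}}}v_i(t),\qquad V(t)=f_t(D(t)).
\]
Let $T$ be the first $t\in\{1,\dots,\tau\}$ with $V(t)>K$, or $\infty$ if there is none. By induction and the definition of plans, $W(t)=V(t)$ for $1\le t\le\min\{T,\tau\}$.

\medskip
\noindent\textbf{Case 1: $\P(T\le\tau)\ge1/2$.} Let $k=\lfloor\sqrt\lambda/(8A_0)\rfloor$. For large $\nu$, we have $\sqrt\nu/(8A_0)\le k\le M$.

Each $f_t$ is nonincreasing, and almost surely it eventually equals $v_0(t)\le K$. Let $b_t$ be the largest $m\ge0$ with $f_t(m)>K$. Put $b_t=-1$ if there is no such $m$ or if $t>\tau$. Then $T$ is the first $t$ with $D(t)\le b_t$. The $b_t$ depend only on the sequence of marks, which is independent of $D$. Conditioning on this sequence and applying Lemma~\ref{lem:overshoot},
\begin{equation}
\P\bigl(T\le\tau,\ b_T-D(T)<k\bigr)\le kA_0/\sqrt\lambda\le1/8.
\label{eq:small}
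\end{equation}
If $T\le\tau$ and $b_T-D(T)\ge k$, then $f_T(D(T)+k)>K$, and so
\[
L(T)=V(T)-K\ge G,\qquad\text{where }G=f_T(D(T))-f_T(D(T)+k).
\]

To bound $G$, condition instead on the marked process up to the stopping time $T\le\tau$. The next $k$ marks are independent and uniform, and $G$ is the total window of the surviving old flows which they hit. The windows of all surviving old flows add up to $V(T)-v_0(T)\ge3\BDP/4$. Each flow is hit with probability $1-(1-1/M)^k\ge k/(2M)$, so the conditional mean of $G$ is at least $3k\w/32$. The hits have nonpositive covariances, since $(1-2/M)^k\le(1-1/M)^{2k}$. By~\eqref{eq:cheb},
\[
\P\bigl(T\le\tau,\ G<3k\w/64\bigr)\le\frac{128\Delta}{3k}\le\frac18
\]
for large $\nu$. Together with~\eqref{eq:small}, this shows that with probability at least $1/4$ the block loses at least $3k\w/64\ge3\sigma/(512A_0)$ packets. Its expected loss is at least $c_1\sigma$, where $c_1=3/(2048A_0)$.

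\medskip
\noindent\textbf{Case 2: $\P(T\le\tau)<1/2$.} Fix an integer $t\in[\tau/2,\tau]$, and let
\[
E=\{V(u)\le K\text{ for }u=1,\dots,t,\ \text{ and }V(t)\le\BDP-\sigma\}.
\]
On $E$ we have $W(t)=V(t)$, so $I(t)\ge\sigma$. We will show that $E$ becomes likely if departures are made slightly more frequent.

Let $\eta=8(B+\sigma)/\BDP\le1$. Add an independent homogeneous Poisson process on $(0,t]$, with uniform marks and $\eta M$ points in expectation. Let $V'\le V$ be defined like $V$ from the combined process. Each old flow receives an added point independently, with probability $1-e^{-\eta}\ge\eta/2$.

Condition on the original process, and suppose $T>\tau$. Then $V'(u)\le K$ for all $u\le t$. If $V(t)\le\BDP-\sigma$, the combined process is already in $E$. Otherwise the surviving old flows have total window at least $\BDP-\sigma-\BDP/4\ge\BDP/2$. Hence $G=V(t)-V'(t)$ has mean at least $\eta\BDP/4=2(B+\sigma)$. By~\eqref{eq:cheb}, $G\ge B+\sigma$ except with probability at most $2\Delta/\sqrt\nu\le1/2$. When $G\ge B+\sigma$, we have $V'(t)\le K-B-\sigma=\BDP-\sigma$. So the law $\P'$ of the combined process satisfies $\P'(E)\ge1/4$.

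The number of points in $(0,t]$ is Poisson with mean $\lambda t$ under $\P$, and with mean $\lambda t+\eta M$ under $\P'$. Given this number, the two laws agree. Their likelihood ratio $\Lambda$ therefore satisfies
\[
\ln\E\Lambda^2=\frac{(\eta M)^2}{\lambda t}=\frac{\eta^2M}{\gamma t}\le\frac{8\eta^2nS}{\tau}=\frac{512(B+\sigma)^2}{\sigma^2\tau}.
\]
By Cauchy--Schwarz, $\P'(E)^2\le\P(E)\,\E\Lambda^2$. It follows that
\[
\E I(t)\ge\sigma\,\P(E)\ge\frac\sigma{16}\exp\left(-\frac{512(B+\sigma)^2}{\sigma^2\tau}\right).
\]
There are at least $\tau/2$ choices of $t$.

\medskip
To finish, remove the conditioning. Let $\alpha_s$ be the probability that the block is good and Case~1 applies, and let $\beta_s$ be the probability that it is good and Case~2 applies.\qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

In every construction below, $B=O(\sigma\sqrt{S\ell})$ with an absolute constant, and $d\le\sigma\sqrt\ell$. Since $\sigma S=\BDP/\sqrt\nu$, we have $B+dS=O(\BDP\sqrt{\ell/\nu})$. So $a\le\min\{\Delta,2\}\,\w$ when $A$ is large. We apply~\eqref{eq:mgf} only with $|\theta|\le2\sqrt\ell/\sigma$, which is allowed since $\nu\ge16\ell$. We freely use that $\ell$ is large, that $x\le e^\ell$, and that $z^+\le e^{\theta z}/\theta$ for $\theta>0$.

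To handle long-run averages, choose a sequence of horizons $m$ along which the average loss tends to its limit superior. Pass to a subsequence along which the finitely many bounded averages used below converge. Write $\avg X$ for the limit of $\frac1m\sum_{t=1}^m\E X(t)$. Shifting $t$ by one does not change these limits.

Let $R(t)=W(t)-U(t)$ be the total back-off. Since $\E W(t)\le na$, we may average~\eqref{eq:step} to get
\[
(1-q)\avg R=d+q\avg{K-W}\le d+q\bigl(B+\avg I\bigr).
\]
As $q\le1/4$, it follows that
\begin{equation}
\avg R\le\tfrac43\,(d+2B/S)\qquad\text{whenever }\avg I\le B.
\label{eq:balance}
\end{equation}

\subsection{Constant windows}
\label{app:open}

Suppose that $S\le e^{2\ell}$. Let $B=12\sigma\sqrt{S\ell}$, and give every flow the constant window $a=(\BDP+B/2)/n$. With $Z=a(N(t)-n)$, we have $L(t)=(Z-B/2)^+$ and $I(t)=(-Z-B/2)^+$. Take $\theta=\sqrt\ell/(\sigma\sqrt S)$. Then $\theta a\le1$, so $\ln\E e^{\pm\theta Z}\le na^2\theta^2\le4\ell$. Also $\theta B/2=6\ell$. Both $\E L(t)$ and $\E I(t)$ are therefore at most
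\[
\sigma\sqrt S\,e^{-2\ell}\le\sigma e^{-\ell}\le\sigma/x.
\]
The target is met, however the drops are divided.

\subsection{Proportional drops}

Let $\tau=18e^{34}x$. If $S<\tau$, then $S\le e^{2\ell}$ and Appendix~\ref{app:open} proves part (a). Otherwise, let
\[
d=\sigma\sqrt{\ell/\tau}\le\sigma,\qquad B=128\sigma\sqrt{\tau\ell},\qquad
u_i=\begin{cases}w_i&\text{if }L_i=0,\\ \bigl(1-\frac B{2K}\bigr)(w_i-L_i)&\text{if }L_i>0.\end{cases}
\]
Windows stay positive, so every flow sees every overflow. Thus $U=W$ in a round without loss, and $U=K-B/2$ in a round with loss.

\medskip
\noindent\textbf{Utilization:} Apply Lemma~\ref{lem:idle} with $H=K-B/2$ and $X=0$. Here $\theta(H-\BDP)=4\ell$, so
\[
\limsup_t\E I(t)\le512\,\sigma\tau^{3/2}e^{-4\ell}\le\sigma e^{-\ell}.
\]

\noindent\textbf{Frequency of overflows:} Let $\pi=\avg{\mathbf 1_{L>0}}$. Since $R\ge B/2$ in each round with loss, \eqref{eq:balance} gives
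\[
\pi\le\frac83\left(\frac dB+\frac2S\right)\le\frac83\left(\frac1{128\tau}+\frac2\tau\right)\le\frac6\tau.
\]

\noindent\textbf{Size of overflows:} Let $Y(t)=(W(t)-K)/\sigma$. By~\eqref{eq:step} and $d\le\sigma$, we always have $Y(t+1)\le1+Z/\sigma$. So~\eqref{eq:mgf} gives $\E_te^{2Y(t+1)}\le e^{34}$. In particular, the following averages are bounded:
\[
\phi_-=\avg{e^Y\mathbf 1_{Y\le0}},\qquad\phi_+=\avg{e^Y\mathbf 1_{Y>0}}.
\]
If $Y(t)\le0$, then $Y(t+1)=(1-q)Y(t)+d/\sigma+Z/\sigma$, and hence
\[
Y(t)+Z/\sigma\le Y(t+1)\le Y(t)/2+1+Z/\sigma.
\]
By the left inequality and Lemma~\ref{lem:step}, $\phi_-+\phi_+\ge e^{1/2}\phi_-$, so $\phi_-\le2\phi_+$. By the right inequality, $\E_te^{2Y(t+1)}\le e^{34}e^{Y(t)}$ when $Y(t)\le0$. Since $\pi\le\phi_+$,
\[
\avg{e^{2Y}}\le e^{34}(\phi_-+\pi)\le3e^{34}\phi_+.
\]
Cauchy--Schwarz gives $\phi_+^2\le\pi\avg{e^{2Y}}$, so $\phi_+\le3e^{34}\pi$. Finally,
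\[
\avg L=\sigma\avg{Y^+}\le\sigma\phi_+\le18e^{34}\sigma/\tau=\sigma/x.
\]
This proves part (a).

\subsection{Random drops}

If $S<256x\sqrt\ell$, then $S\le e^{2\ell}$ and Appendix~\ref{app:open} proves part (b). Otherwise, let
\[
d=\frac{\sigma\ell^{1/4}}{\sqrt x}\le\sigma,\qquad g=16\sqrt x\,\ell^{1/4},\qquad B=256\,\sigma\sqrt x\,\ell^{3/4},\qquad u_i=(w_i-gL_i)^+.
\]
Our hypotheses give $1\le g\le\sqrt S$, $\w\ge2g$ and $B/S\le d$.

\medskip
\noindent\textbf{Utilization:} We have $U\ge\min\{W,K-gL\}$, so we apply Lemma~\ref{lem:idle} with $H=K$ and $X=gL$. Here $\theta g=\sqrt\ell/\sigma$ and $\theta B=16\ell$. For $t\ge1$, equation~\eqref{eq:step} gives $L(t)\le(\sigma+Z(t))^+$. Hence $\E e^{\theta X}\le1+e^{\sqrt\ell+8\ell}\le e^{10\ell}$, and
\[
\limsup_t\E I(t)\le512\,e^{10\ell}\,\sigma x^{3/2}e^{-16\ell}\le\sigma e^{-\ell}.
\]

\noindent\textbf{Loss:} By~\eqref{eq:balance}, $\avg R\le4d$. We now bound $R=\sum_i\min\{gL_i,w_i\}$ from below. Condition on the history and windows of a round with loss. For $w_i>0$,
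\[
\min\{gL_i,w_i\}\ge gL_i-\frac{g^2L_i^2}{4w_i}
\qquad\text{and}\qquad
\frac{\E L_i^2}{w_i}\le\frac LW+\frac{L^2w_i}{W^2}.
\]
So the conditional mean of $R$ is at least $gL\bigl(1-g(N+L)/(4W)\bigr)$. Let $E$ be the event that $N\le2n$ and $L\le\BDP/g$. On $E$ we have $g(N+L)\le2\BDP\le2W$, so this mean is at least $gL/2$. Therefore
\[
\avg{L\mathbf 1_E}\le\frac{2\avg R}g\le\frac{8d}g=\frac\sigma{2x}.
\]

It remains to bound the loss outside $E$. For $t\ge1$, \eqref{eq:mgf} gives $\E e^{L/\sigma}\le1+e^9$, and in particular $\E L^2=O(\sigma^2)$. Since $\BDP/(g\sigma)=\sqrt{nS}/g\ge\sqrt n$ and $\P(N>2n)\le e^{-n/3}$, we have $\P(E^c)=O(e^{-\sqrt n})$. By Cauchy--Schwarz,
\[
\avg{L\mathbf 1_{E^c}}=O\bigl(\sigma e^{-\sqrt n/2}\bigr)\le\frac\sigma{2n}\le\frac\sigma{2x},
\]
because $n$ is large and $x\le S\le n$. So $\avg L\le\sigma/x$, which proves part (b).

\subsection{Queue measurements}

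Let $d=\sigma\sqrt\ell$, $B_0=64\sigma\sqrt\ell$, $B=J+2B_0$ and $H=\BDP+B_0$. Each flow sets
\[
u_i=(w_i-L_i)\min\left\{1,\ \frac{H+J}{\BDP+\hat Q_i}\right\}.
\]
If $W\le H$, there is no loss and $\hat Q_i\le B_0+J$, so $U=W$. If $W>H$, then $\sum_i(w_i-L_i)=\BDP+Q\ge H$. In this case, each flow's scaling factor is at most $(H+J)/(\BDP+Q)$ and at least
\[
\frac{H+J}{\BDP+Q+J}\ge\frac H{\BDP+Q}.
\]
So in both cases, whatever the adversary does,
\[
\min\{W,H\}\le U\le H+J=K-B_0.
\]

Lemma~\ref{lem:idle} with $X=0$ now bounds the idle capacity by $512\sigma e^{-4\ell}\le\sigma e^{-\ell}$. By~\eqref{eq:step} and $q\le1/2$,
\[
W(t+1)-K\le-B_0/2+d+Z=Z-31\sigma\sqrt\ell.
\]
Applying~\eqref{eq:mgf} with $\theta=\sqrt\ell/\sigma$ gives $\E L(t+1)\le\sigma e^{8\ell-31\ell}\le\sigma/x$. This proves part (c).\qed

\end{document}
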